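# How short can the panel be? Lower bounds for a quantile-based fixed effects model with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2024) estimates a coefficient function indexed by a scalar rank by running one regression per individual, which needs more periods $T$ than regressors $K$. I ask how far this can be relaxed. Regressors and errors are Gaussian. The coefficients trace a smooth bounded curve that has length of order $K^a$, $0<a\le 1/2$, and does not nearly cross itself. The goal is a small fixed error from polynomially many individuals. No estimator achieves it if $T\le c\log K/\log\log K$, and exhaustive search does if $T\ge C\log K$. The main result is that statistical query procedures with polynomially many queries fail whenever $T=K^{o(1)}$, even if the dependence between rank and regressors vanishes uniformly. Polynomial-time estimators succeed if $T\ge K^\delta$ for any fixed $\delta>0$, or if $T\ge\log^3K$ and the rank is exactly independent of the regressors.

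## 1 Introduction

Structural quantile models tie all of an individual's coefficients to one unobserved rank. Liu (2024) carries this idea to panel data with the model
$$Y_{it}=X_{it}'\beta(U_i)+V_{it},\qquad U_i\sim\mathrm{Unif}(0,1).\tag{1}$$
Two features distinguish it. The rank is a fixed effect, so it may depend arbitrarily on the regressors. Also, $x'\beta(u)$ need increase in $u$ at only one point $x^*$, whereas Chernozhukov and Hansen (2005) require this at every $x$.

Liu runs a time series regression for each individual and sorts the fitted values at $x^*$. The first step needs more periods than regressors. Yet once $\beta(\cdot)$ is known, each individual has only one unknown number, so pooling ought to permit far shorter panels.

I study how much shorter, in a Gaussian version of (1) with $K\to\infty$. Suppose the curve $\beta(\cdot)$ has length of order $K^a$, $0<a\le1/2$, and does not nearly cross itself. Take the number of individuals $n$ polynomial in $K$, and fix a small target error. There are four results.

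First, the statistical threshold is logarithmic, up to a factor $\log\log K$. Every estimator fails if $T\le c\log K/\log\log K$. Exhaustive search succeeds if $T\ge C\log K$ and $n\ge CK^{1+a}$.

Second, and most importantly, moment methods need much longer panels. If $T=K^{o(1)}$, no statistical query procedure with polynomially many queries estimates the slopes appreciably better than the constant zero. The example is correctly specified and has exactly Gaussian regressors. The density of the rank given the regressors is $1+o(1)$ uniformly.

Third, this range of $T$ is where polynomial-time estimation takes over. For every fixed $\delta>0$, a polynomial-time estimator succeeds with $T\ge K^\delta$ under arbitrary dependence.

Finally, the obstruction comes from the fixed effect. Under exact independence, $T\ge\log^3K$ suffices in polynomial time. Monotonicity at only one point is also needed, because monotonicity on a unit ball of regressor values excludes long curves.

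The first lower bound covers all estimators. The second covers statistical queries and low-degree statistics, not all polynomial-time algorithms.

**Literature.** Jochmans and Weidner (2019) and Galvao, Hounyo and Lin (2026) study distributions and quantiles of heterogeneous coefficients. Like Liu, they start from an estimate for each individual.

Panels with $T\ll K$ appear in machine learning as regression from batches. With $k$ types, Kong et al. (2020) use batches of size about $\sqrt k$. Jain et al. (2023) extend this to type-specific regressor laws.

The closest work is Diakonikolas et al. (2025), where a fraction $1/k$ of batches is i.i.d. from one regression and the rest are adversarial. They reach batch size $k^\delta$ in polynomial time. Their evidence of hardness concerns batch sizes well below $\log k$. Here the curve's length plays the role of $k$. My lower bound reaches all sizes $k^{o(1)}$ and uses no outliers. Zhou (2026) gives a polynomial-time algorithm for cross-sectional regression with a specified self-selection rule. A fixed effect leaves the rule unspecified.

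Several techniques are borrowed. Hiding a moment-matched law in an unknown direction is due to Diakonikolas, Kane and Stewart (2017), and Diakonikolas et al. (2021) match moments by duality. The passage from correlations to lower bounds follows Feldman et al. (2017) and Brennan et al. (2021). The new ingredient is Proposition 2, which hides the moments by changing only the dependence between rank and regressors. Ideas used in the other proofs are credited where they appear.

**Paper structure and notation.** Section 2 gives the model and lower bounds, Section 3 the estimators, and Section 4 concluding remarks. Proofs are in the appendices.

Primes denote transposes, dots denote derivatives, and $\mathbf 1$ is a vector of ones. The norm $\|\cdot\|$ is Euclidean for vectors, the operator norm for matrices, and the $L^2$ norm for functions. Constants $c,C>0$ may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$, uniformly over the model. Running time counts real arithmetic operations.

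## 2 Model and lower bounds

In (1), let $X_{it}=(1,Z_{it}')'$ with $Z_{it}\in\mathbb R^K$, and write $\beta=(\beta_0,\beta_{-1}')'$. Stack the periods into $Y_i$, $V_i$, $X_i$ and the $T\times K$ matrix $Z_i$.

### 2.1 Model interpretation

I fix the marginal laws of $U_i$ and $Z_i$ and leave their joint law free. Individuals may therefore sort across regressor histories in any way.

Without sorting, two periods give
$$E[Y_{i1}Y_{i2}Z_{i1}Z_{i2}']=E[\beta_{-1}(U_i)\beta_{-1}(U_i)'],$$
so principal components reveal the span of the slopes. If the slopes visit many directions, each direction contributes little to this matrix. Slight sorting can then cancel it, together with many higher moments.

### 2.2 Formal assumptions and results

**Assumption 1 (Sampling).** The triples $(U_i,Z_i,V_i)$ are i.i.d. over $i$. The rank $U_i$ is uniform on $[0,1]$, and $Z_i$ has i.i.d. $N(0,1)$ entries. The error $V_i\sim N(0,I_T)$ is independent of $(U_i,Z_i)$.

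**Assumption 2 (Monotonicity at one point).** The function $\beta$ is continuously differentiable on $[0,1]$, with $\|\beta(u)\|\le2$ and $\dot\beta_0(u)\ge1$.

This is Liu's extended monotonicity condition at the regressor mean $x^*=(1,0')'$.

**Assumption 3 (Length and separation).** For a known $\Lambda\in[1,\sqrt K]$ and all $u,v\in[0,1]$,
$$\tfrac1{32}\min\{\Lambda|u-v|,1\}\le\|\beta(u)-\beta(v)\|\le\Lambda|u-v|.$$

The curve thus has length of order $\Lambda$ and does not nearly cross itself. For scale, $K$ coefficients with derivatives of order one give length of order $\sqrt K$.

Both lower bounds use the following curves. Let $\Lambda\ge8$, $\lambda=\Lambda/2$ and $d=\lceil\lambda\rceil+3\le\Lambda$. For $j=-1,\dots,\lceil\lambda\rceil+1$, set
$$\gamma_j(u)=\sqrt{8/9}\,\cos^2\!\big(\pi(\lambda u-j)/3\big)\,1\{|\lambda u-j|\le3/2\}.$$
For a $K\times d$ matrix $W$ with orthonormal columns, set
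$$\beta_0(u)=u,\qquad\beta_{-1}(u)=W\gamma(u).\tag{2}$$
By Lemma B.1, these curves satisfy Assumptions 2–3 and have $\|\beta_{-1}(u)\|=1$.

**Theorem 1 (All estimators).** Let $K$ exceed an absolute constant, $(\log K)^{40T}\le\Lambda\le\sqrt K$, and $n\le K^{(\log K)/2}$. There are two models satisfying Assumptions 1–3 such that, for every estimator and every $\tau\in(0,1)$, at least one of them gives
$$P\big(\|\hat\beta_{-1}(\tau)-\beta_{-1}(\tau)\|\ge1\big)\ge1/3.$$

With longer panels the slopes cannot be hidden entirely. Their low-order moments still can.

**Proposition 2 (Hidden moments).** Let $m,T\ge1$ be integers with $\eta:=\{(1200T)^{m+1}/\Lambda\}^{1/2}\le1$. Under $P_0$, let $U$ be uniform and let $G$ be an independent $T\times d$ standard Gaussian matrix. Put $S=U\mathbf 1+G\gamma(U)$.

There is a function $f(U,G)$ with $|f|\le\eta$ such that $dP_f=(1+f)\,dP_0$ leaves the laws of $G$ and of $(U,S)$ unchanged. Moreover, every mean-zero polynomial $q(G)$ of degree at most $m$ satisfies
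$$E_f\big[(E_f[q(G)\mid S])^2\big]\le2\cdot3^me^{-T}\|q\|^2.\tag{3}$$

To turn this into a lower bound, define a *moment procedure with sample size $n$*. It makes up to $\exp(\sqrt K/2)$ queries, chosen adaptively and possibly at random. A query is any $[-1,1]$-valued function $\phi$ of the observed histories of $p\le K^{1/5}$ independent individuals. Any number within $\sqrt{p/n}$ of $E\phi$ is an admissible answer. Computation between queries is unrestricted.

The tolerance is Hoeffding's bound on the standard deviation of the corresponding U-statistic. The case $p=1$ is the statistical query model of Kearns (1998), the usual idealization of moment, gradient and EM methods.

**Theorem 3 (Moment procedures).** Let $K$ exceed an absolute constant, and put $\bar T=\max\{T,\lceil\log^3K\rceil\}$. Suppose an integer $m\ge1$ satisfies
$$(1200\bar T)^{m+1}\le\Lambda\le\sqrt K,\qquad n\le K^{(m-1)/4}.$$
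There is a finite family $\{P_W:W\in\mathcal W\}$ of models satisfying Assumptions 1–3, with curves (2), that has the following properties.

(a) The density of $U_i$ given $Z_i$ differs from one by at most $\{(1200\bar T)^{m+1}/\Lambda\}^{1/2}$.

(b) For every moment procedure there are admissible answers under which, for every $\tau$,
$$\frac1{|\mathcal W|}\sum_{W}E\|\hat\beta_{-1}(\tau)-W\gamma(\tau)\|^2\ge1-10K^{-1/4}.$$

(c) Let $Q$ be the model $Y_{it}=U_i+\sqrt2\,V_{it}$ with $Z_i$ independent of $U_i$. Let $\Psi$ be any sum of $Q$-square-integrable functions of the sample, each involving at most $K^{1/5}$ individuals. Then
$$\Big|\frac1{|\mathcal W|}\sum_WE_W\Psi-E_Q\Psi\Big|\le\mathrm{sd}_Q(\Psi).$$

In (b), reporting zero has risk one. Part (c) concerns the actual sample and includes every polynomial of degree at most $K^{1/5}$. No such statistic moves, on average, by more than one standard deviation from a model in which the regressors have no effect.

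### 2.3 Connection to full monotonicity

Suppose $x'\beta(u)$ is nondecreasing for every $x=(1,z')'$ with $\|z\|\le1$. Then $\|\dot\beta_{-1}\|\le\dot\beta_0$, so the curve has length at most $4\sqrt2$. Assumption 3 gives length at least $\Lambda/32$, and hence $\Lambda<200$. Theorem 4(b) below then runs in polynomial time with $T\ge\log^3K$. Thus the hard examples rely on Liu's weaker monotonicity.

## 3 Estimation

### 3.1 Estimator

Call a finite list $\mathcal C$ of vectors of norm at most 3 a *$\rho$-cover* if every $\beta(u)$ is within $\rho$ of one of them. The list may contain spurious entries. The estimator has four steps.

*Step 1:* Set aside $n_2=\lceil K\Lambda\rceil$ individuals. Use the others to construct a $\rho$-cover $\mathcal C$.

*Step 2:* For each individual set aside, let $\hat\beta_i$ minimize $\|Y_i-X_i\theta\|^2$ over $\theta\in\mathcal C$.

*Step 3:* Join $i$ and $j$ if $\|\hat\beta_i-\hat\beta_j\|\le5\rho$. Let $o$ be a vertex farthest from vertex 1 in graph distance. Sort individuals by graph distance from $o$. Reverse the order if the first estimated intercept exceeds the last.

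*Step 4:* Let $\hat\beta(\tau)$ be the estimate in position $\lceil n_2\tau\rceil$.

Graph distance, as in Tenenbaum, de Silva and Langford (2000), replaces sorting at $x^*$. That sorting could magnify an intercept error by the factor $\Lambda$. The three estimators below differ only in Step 1.

### 3.2 Uniform accuracy

**Theorem 4 (Upper bounds).** Suppose Assumptions 1–3 hold and $T\le K$. For each $\epsilon>0$ there is $C=C(\epsilon)$ such that, in each case below, an estimator satisfies $\sup_{\tau\in(0,1)}\|\hat\beta(\tau)-\beta(\tau)\|\le\epsilon$ w.h.p.

(a) $T\ge C\log K$ and $n\ge CK\Lambda$, with unrestricted computation.

(b) $T\ge\log^3K$ and $n\ge K^{C(1+\log\Lambda/\log T)}$, in time $K^{C(1+\log\Lambda/\log T)}$.

(c) $U_i$ is independent of $Z_i$, $T\ge\log^3K$ and $n\ge K^C$, in time $K^C$.

To obtain the statements in the introduction, take $\Lambda=K^a$. When $T=K^{o(1)}$, apply Theorem 3 with
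$$m+1=\left\lfloor\frac{\log\Lambda}{2\log(1200\bar T)}\right\rfloor\to\infty.$$
The conditional density is then within $\Lambda^{-1/4}$ of one, and moment procedures need
$$n\ge K^{(1/8-o(1))\log\Lambda/\log\bar T}.$$
For $T\ge\log^3K$, this exponent is within a constant factor of the one in Theorem 4(b). That estimator works with individual observations, and I do not claim it is itself a moment procedure.

## 4 Conclusion

Under Assumptions 1–3, the requirement $T>K$ can be reduced to any fixed power of $K$ in polynomial time. For curves of polynomial length, moment procedures cannot reduce it further with polynomially many individuals. This holds although logarithmically many periods carry enough information, and an arbitrarily weak fixed effect is enough to cause it.

A factor $\log\log K$ remains between Theorems 1 and 4(a), and a constant factor between the exponents above. Restricted lower bounds can also miss algorithms (Jia and Vijayaraghavan, 2026). A reduction from a standard hardness assumption remains open.

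## Appendix A: Main proofs

I use four standard Gaussian facts (Janson, 1997). Here $h_\alpha$ denotes the orthonormal Hermite polynomials.

* **(G1)** For $z\in\mathbb R^k$ and $0\le\rho<1$, $\sum_\alpha\rho^{|\alpha|}h_\alpha(z)^2=(1-\rho^2)^{-k/2}\exp\{\rho\|z\|^2/(1+\rho)\}$.
* **(G2)** A polynomial of degree at most $m$ satisfies $\|q\|_4\le3^{m/2}\|q\|_2$. By Hölder's inequality, $\|q\|_2\le3^m\|q\|_1$.
* **(G3)** If $q=\sum c_\alpha h_\alpha$, then $\|\partial_jq\|^2=\sum\alpha_jc_\alpha^2$.
* **(G4)** Let two jointly Gaussian standard vectors have cross-covariance norm at most $\nu$. A degree-$j$ Hermite component in one is uncorrelated with components of other degrees in the other. For equal degrees, the absolute correlation is at most $\nu^j$.

### Proof of Theorem 1

The plan is to choose $U$ given $Z$ so that the conditional law of $Y$ hardly depends on $Z$. The selection probabilities are calibration weights in the sense of Deville and Särndal (1992).

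Put $m=\lceil\log^2K\rceil$, $R=(m+1)^T$ and $J=\lfloor\Lambda/6\rfloor$. The hypotheses give $T\le\log K$ and $J\ge R^{13}/7$. Let $\zeta_0,\dots,\zeta_{J-1}$ be i.i.d. $N(0,I_T)$ with density $\varphi$, and define
$$S_j=(j/J)\mathbf 1+\zeta_j,\qquad a_j=1\{S_j\in[0,1]^T\}/\varphi(\zeta_j)\le5^T\le R.$$
Let $\psi$ collect the $R$ orthonormal product Legendre polynomials on $[0,1]^T$ of degree at most $m$ in each coordinate, with $e_1'\psi=1$. Since $\sum_{k\le m}(2k+1)=(m+1)^2$, we have $\|\psi(s)\|\le R$ on the cube.

**Selection rule.** Let $\mathcal K$ be the set of $w\in[1/2,3/2]^J$ with average one. For $w\in\mathcal K$, the matrix
$$H=J^{-1}\sum_jw_ja_j\psi(S_j)\psi(S_j)'$$
has mean $I$. Hoeffding's inequality, applied entrywise, gives
$$P\{\|H-I\|>1/(10R)\}\le2R^2e^{-J/(450R^{10})}\le e^{-R}.$$
Let $\chi$ equal one if $\|H-I\|\le1/(10R)$, zero if $\|H-I\|\ge1/(5R)$, and be linear in between. Define
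$$\pi_j(w)=J^{-1}\{\chi\,w_ja_j\psi(S_j)'H^{-1}e_1+1-\chi\},$$
reading the first term as zero when $\chi=0$.

If $\chi>0$, then $|\psi'H^{-1}e_1-1|\le1/4$ on the cube. The $\pi_j$ are therefore nonnegative, and they sum to one. If $\chi=1$, they are supported on points in the cube and $\sum_j\pi_j\psi(S_j)=e_1$. They then match the uniform law's moments through degree $m$.

Also $|JE\pi_j(w)-w_j|\le3/8+3Re^{-R}\le1/2$. Hence the continuous map $w\mapsto\mathbf 1+w-JE\pi(w)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a $w$ with $E\pi_j(w)=1/J$ for every $j$.

**The models.** Draw $u_0$ uniformly on $[0,1/J)$, independently of $Z$. Set $\zeta_j=ZW\gamma(u_0+j/J)$. By Lemma B.1, these are i.i.d. standard normal given $u_0$. Select $j$ with probability $\pi_j(w)$ and set $U=u_0+j/J$. Then $U$ is uniform and $Y=u_0\mathbf 1+S_j+V$.

We now use the usual moment comparison for Gaussian mixtures. In the expansion
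$$\varphi(y-s)/\varphi(y)=\sum_\alpha s^\alpha h_\alpha(y)/\sqrt{\alpha!},$$
the degree-$k$ part has squared norm $\|s\|^{2k}/k!$, which is at most $T^k/k!$ on the cube. Take two laws on the cube with equal moments through degree $m$. After $V$ is added, their total variation distance is at most $(\sum_{k>m}T^k/k!)^{1/2}\le2^{-m}$.

Apply this given $(u_0,Z)$ on $\{\chi=1\}$. The law of $(Z,Y)$ is within $2^{-m}+e^{-R}\le2^{1-m}$ of a law that does not depend on $W$. The samples under $W$ and $-W$ are thus within $n2^{2-m}=o(1)$ in total variation. Their slopes are at distance two at every rank, so Le Cam's two-point argument proves the claim. ∎

### Proof of Proposition 2

Expectations without subscripts are under $P_0$. Put $M=16T$ and $\theta=(6mM^{m+1}/\Lambda)^{1/2}$. Since $54m\cdot144^{m+1}\le1200^{m+1}$,
$$9\cdot3^m\theta\le\eta\le1.\tag{A.1}$$
Let $\mathcal P$ be the space of mean-zero polynomials in $G$ of degree at most $m$. Let $\mu$ be the law of $S$, and put
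$$\mathcal S=\{s:\|s-u\mathbf 1\|^2\le M\text{ for all }u\in[0,1]\}.$$
Gaussian concentration gives $\mu(\mathcal S^c)\le P_0(\|G\gamma(U)\|>3\sqrt T)\le e^{-2T}$.

Let $\pi_s$ be the density of $U$ given $S=s$. For $s\in\mathcal S$, its logarithmic derivative $\mathbf 1'(s-u\mathbf 1)$ is at most $4T$ in absolute value. Hence $\pi_s\le4T/(1-e^{-4T})\le M$.

**A polynomial depends little on a typical direction of the curve.** For $q\in\mathcal P$, let $A_u(q)=E\|\nabla q(G)\gamma(u)\|^2$, where $\nabla q$ is a $T\times d$ matrix. Lemma B.1 and (G3) give $\int_0^1A_u(q)\,du\le6m\|q\|^2/\Lambda$. By Jensen's inequality,
$$M^{m/2}\int\sqrt{A_u(q)}\,\pi_s(u)\,du\le\theta\|q\|\qquad(s\in\mathcal S).\tag{A.2}$$

Suppose $\gamma(u)\perp\gamma(\tilde u)$. Expand
$$q=q_0+\sum_{0<|\alpha|\le m}h_\alpha\big(G\gamma(u),G\gamma(\tilde u)\big)\,q_\alpha,$$
where $q_0$ and the $q_\alpha$ depend only on the orthogonal part of $G$. By (G3), $\sum_{\alpha\ne0}\|q_\alpha\|^2\le A_u+A_{\tilde u}$. Thus $Eq_0=0$ and $\|q_0\|\ge\|q\|-\sqrt{A_u+A_{\tilde u}}$.

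For $\|z\|^2,\|\tilde z\|^2\le M$, (G1) with $\rho=1/M$ gives $\sum_{|\alpha|\le m}h_\alpha(z,\tilde z)^2\le16M^m$. By Cauchy–Schwarz,
$$\mathrm{sd}\big(q\mid G\gamma(u)=z,\ G\gamma(\tilde u)=\tilde z\big)\ge\|q\|-5M^{m/2}\big(\sqrt{A_u}+\sqrt{A_{\tilde u}}\big).\tag{A.3}$$
With one direction the Hermite sum is at most $4M^m$, and the same expansion gives
$$|E[q\mid G\gamma(u)=z]|\le2M^{m/2}\sqrt{A_u}.\tag{A.4}$$

**The dual inequality.** Consider all functions
$$F=q_S(G)+g(G)+k(U,S).$$
Here $g$ and $k$ are bounded and measurable. The map $s\mapsto q_s\in\mathcal P$ is bounded and measurable, vanishes off $\mathcal S$, and satisfies $\int q_s\,\mu(ds)=0$. These functions form a linear subspace of $L^1(P_0)$. I claim that
$$|Eq_S(G)|\le\eta\,E|F|.\tag{A.5}$$

Write $B=\int\|q_s\|\,\mu(ds)$. By (A.2) and (A.4), the left side is at most $2\theta B$.

To bound the right side, draw a second uniform rank $\tilde U$ independently of $(U,G)$. Form $\tilde S$ and $\tilde F$ from $\tilde U$ and the same $G$. Then $2E|F|\ge E|F-\tilde F|$, and $g$ cancels in the difference.

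On $\Omega=\{|U-\tilde U|\ge6/\Lambda\}$ the two directions are orthogonal. Restricted to $\Omega$, the joint law of $(U,S)$ and $(\tilde U,\tilde S)$ therefore agrees with that of two independent copies. Given these four variables, $F-\tilde F$ equals $(q_S-q_{\tilde S})(G)$ plus a constant. By (G2), its conditional absolute mean is at least $3^{-m}$ times its conditional standard deviation.

For $s,\tilde s\in\mathcal S$, we have $(\pi_s\otimes\pi_{\tilde s})(\Omega^c)\le12M/\Lambda\le\theta$. Integrating (A.3) over $\Omega$ and using (A.2) gives
$$2E|F|\ge3^{-m}(1-11\theta)\iint_{\mathcal S^2}\|q_s-q_{\tilde s}\|\,\mu(ds)\,\mu(d\tilde s)\ge3^{-m}(1-11\theta)\,\mu(\mathcal S)\,B.$$
The last step uses Jensen's inequality and $\int q_{\tilde s}\,\mu(d\tilde s)=0$. Since $\theta\le1/27$ and $\mu(\mathcal S)\ge1-e^{-2}$, we get $B\le4\cdot3^mE|F|$. With (A.1), this proves (A.5).

**Construction.** By (A.5), the functional $F\mapsto-Eq_S(G)$ is well defined and has norm at most $\eta$. The Hahn–Banach theorem represents it as $F\mapsto E[fF]$ with $|f|\le\eta$. Taking $F=g(G)$ and $F=k(U,S)$ shows that $P_f$ preserves the two stated laws.

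Now take $q_s=\phi(s)q$, with $\phi$ bounded, supported on $\mathcal S$ and of $\mu$-mean zero. Then $E_f[\phi(S)q(G)]=0$. So $\bar q(s)=E_f[q(G)\mid S=s]$ equals a constant $\bar q_0$ almost everywhere on $\mathcal S$.

Because $G$ remains Gaussian, (G2) gives
$$\int_{\mathcal S^c}\bar q^2\,d\mu\le\|q\|_4^2\,\mu(\mathcal S^c)^{1/2}\le3^me^{-T}\|q\|^2.$$
Finally, $\int\bar q\,d\mu=0$ and Cauchy–Schwarz give
$$\bar q_0^2\,\mu(\mathcal S)\le\frac{\mu(\mathcal S^c)}{\mu(\mathcal S)}\int_{\mathcal S^c}\bar q^2\,d\mu\le\int_{\mathcal S^c}\bar q^2\,d\mu.$$
Adding the two parts proves (3). ∎

### Proof of Theorem 3

Discarding periods preserves the assumptions and all three conclusions, so take $T=\bar T$. The hypotheses imply $T\le K^{1/4}/1200$ and $m\le\log K$.

**The family.** Draw $\lceil e^{\sqrt K}\rceil$ independent uniformly distributed $K\times d$ matrices with orthonormal columns. For two of them and fixed unit vectors $x,y$, the spherical cap bound gives $P(x'W'\tilde Wy>t)\le e^{-Kt^2/2}$.

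The norm $\|W'\tilde W\|$ is at most twice the maximum over two $1/4$-nets, each of size at most $9^d$. Take $t=4K^{-1/4}$. Since $2+2\log9<8$, a union bound yields a family $\mathcal W$ of this size with
$$\|W'\tilde W\|\le\nu:=8K^{-1/4}\qquad(W\ne\tilde W).$$

Under $P_W$, give $(U,Z)$ the density $1+f(U,ZW)$ relative to independence, with $f$ from Proposition 2. Assumption 1 and part (a) follow.

**Correlations.** With $G=ZW$, we have $Y=S+V$, and $Y$ has the same law as under $Q$. The likelihood ratio for one individual is $L_W=L(ZW,Y)$, for a function $L$ that does not depend on $W$. Write $L=\sum_jL_j$ for its Hermite expansion in $G$. Then $L_0=1$. For $0\le\rho\le1$,
$$\sum_j\rho^j\|L_j\|_Q^2\le4(1-\rho/2)^{-T}.\tag{A.6}$$

Indeed, the left side is the second moment of the likelihood ratio of $(\sqrt\rho\,G+\sqrt{1-\rho}\,\tilde G,\ Y)$, where $\tilde G$ is an independent Gaussian copy. That ratio is at most twice its value for $f=0$. When $f=0$, revealing $U$ can only increase the second moment. Given $U$, the ratio is that of $T$ independent normal pairs with squared correlation $\rho/2$, against independence. Each pair contributes $(1-\rho/2)^{-1}$.

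Setting $\rho=1$ and $\rho=1/T$ in (A.6) gives $\|L\|_Q^2\le2^{T+2}$ and $\sum_jT^{-j}\|L_j\|_Q^2\le8$.

The Hermite coefficients of $L$ are $E_f[h_\alpha(G)\mid Y]$. Adding $V$ to $S$ cannot increase their norms. There are at most $(Td+1)^m\le K^m$ of degree at most $m$, so (3) gives $\sum_{j=1}^m\|L_j\|_Q^2\le2(3K)^me^{-T}$.

Put $\chi_{W\tilde W}=E_Q[L_WL_{\tilde W}]-1$. For $W\ne\tilde W$, apply (G4) given $Y$. As $\nu T\le1$,
$$|\chi_{W\tilde W}|\le2(3K)^me^{-T}+8(\nu T)^{m+1}\le\tfrac14K^{-(m-1)/4}\le\frac1{4n}.\tag{A.7}$$
The second inequality uses $T\ge\log^3K$ and $(8T)^{m+1}\le150^{-2}\sqrt K$.

**Part (b).** Answer each query with $E_Q\phi$ when that is admissible, and truthfully otherwise. If $p\ge4n$, it is always admissible.

For $p<4n$, let $\mathcal B$ be the set of $W$ with $E_W\phi-E_Q\phi>\sqrt{p/n}$. We have $(1+1/(4n))^p-1\le p/(2n)$. Cauchy–Schwarz and (A.7) therefore give
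$$|\mathcal B|^2\frac pn\le\Big\|\sum_{W\in\mathcal B}(L_W^{\otimes p}-1)\Big\|_Q^2\le|\mathcal B|\,2^{(T+2)p}+|\mathcal B|^2\frac p{2n}.$$
Thus $|\mathcal B|\le2n\,2^{(T+2)p}=e^{o(\sqrt K)}$. The same holds for negative deviations.

Fix the procedure's randomization and run it on the answers $E_Q\phi$. Let $v$ be its estimate of $\beta_{-1}(\tau)$. For all but a fraction $e^{-\sqrt K/3}$ of $\mathcal W$, the actual run is identical.

Let $\bar v$ be a unit vector whose span contains $v$. Then $\|v-W\gamma(\tau)\|^2\ge1-(\bar v'W\gamma(\tau))^2$. The Gram matrix of the vectors $W\gamma(\tau)$ has norm at most $1+|\mathcal W|\nu$. The subtracted term therefore averages at most $\nu+1/|\mathcal W|$, which proves (b).

**Part (c).** Put $p=\lfloor K^{1/5}\rfloor$. Center the averaged sample likelihood ratio and project it onto sums of functions of at most $p$ individuals. The result is
$$\frac1{|\mathcal W|}\sum_W\ \sum_{1\le|A|\le p}\ \prod_{i\in A}\big(L_W(Z_i,Y_i)-1\big).$$
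By (A.7), its squared norm is
$$\frac1{|\mathcal W|^2}\sum_{W,\tilde W}\sum_{j=1}^p\binom nj\chi_{W\tilde W}^j\le e^{1/4}-1+\frac{p\,(n2^{T+2})^p}{|\mathcal W|}<1.$$
Cauchy–Schwarz gives (c). ∎

### Proof of Theorem 4

Fix a small $\epsilon\le1/100$. In each case I construct a $14\epsilon$-cover small enough for Lemma B.4. That lemma bounds the final error by an absolute multiple of $\epsilon$, which suffices.

Write $\beta_i=\beta(U_i)$ and $R_i(\theta)=\|Y_i-X_i\theta\|^2/T-1$. For disjoint time blocks of length $\ell$, indexed by $b$, let $g_i^b$ be the block average of $X_{it}Y_{it}$. For an integer $r$ chosen below, put
$$D_{ij}=\bigotimes_{b=1}^r(g_i^b-g_j^b).$$

**Part (a).** Take an $\epsilon$-net of the ball of radius two, of size at most $(5/\epsilon)^{K+1}$. Say that $\theta$ fits $i$ if $R_i(\theta)\le5\epsilon^2$. For $T\ge C\log K$, Lemma B.2 gives
$$P\big(|R_i(\theta)-\|\beta_i-\theta\|^2|>\epsilon^2\big)\le\epsilon/(8\Lambda).$$

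A point within $\epsilon$ of the curve is within $2\epsilon$ of $\beta_i$ with probability at least $\epsilon/\Lambda$. It therefore fits with probability at least $7\epsilon/(8\Lambda)$. A point farther than $3\epsilon$ from the curve fits with probability at most $\epsilon/(8\Lambda)$.

Keep the net points that fit at least a fraction $\epsilon/(2\Lambda)$ of individuals. With $n\ge CK\Lambda$, Chernoff and union bounds show that w.h.p. all points of the first kind are kept and none of the second.

A maximal $7\epsilon$-separated subset of the kept points is an $8\epsilon$-cover. The nearest curve points of its members are $\epsilon$-separated, so it has at most $1+\Lambda/\epsilon$ members.

**Part (b).** The construction combines higher-moment clustering (Hopkins and Li, 2018; Kothari, Steinhardt and Steurer, 2018) with differences of pairs (Diakonikolas et al., 2022). Set
$$r=\lceil9+15\log\Lambda/\log T\rceil,\quad\ell=\lfloor T/r\rfloor,\quad k=\lceil\Lambda\sqrt\ell\rceil,\quad n_1=K^{7r}.$$
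Since $r=o(\log K)$, we have $\ell\ge T^{2/3}$ and $\log n_1=o(\ell)$. On $n_1$ individuals, solve
$$\min_w\Big\|n_1^{-2}\sum_{i,j}w_{ij}D_{ij}D_{ij}'\Big\|\quad\text{subject to}\quad0\le w_{ij}\le1,\quad\sum_jw_{ij}\ge\frac{n_1}{2k}\ \text{ for all }i,\tag{A.8}$$
to additive accuracy $T^{-r/2}$. This convex program takes time $K^{O(r)}$. The list consists of those averages $\sum_jw_{ij}g_j^1/\sum_jw_{ij}$ that have norm at most 3.

*The minimum is small.* Divide $[0,1]$ into $k$ equal cells. W.h.p. each contains at least $n_1/(2k)$ ranks. The indicator $w^*_{ij}$ of sharing a cell is then feasible.

Let $g_i^b(u)$ be the block average of $X_{it}(X_{it}'\beta(u)+V_{it})$. Fix a cell $I$ and a unit tensor $A$, and put
$$F(u,v)=\Big\langle A,\ \bigotimes_b\big(g_1^b(u)-g_2^b(v)\big)\Big\rangle.$$
For fixed $u,v\in I$, the factors are independent across blocks. Each factor has second-moment matrix of norm at most $C/\ell$, and so do its first derivatives multiplied by $|I|$.

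Applying (B.1) in each variable gives
$$\sup_{I^2}|F|\le\operatorname*{avg}_{I^2}\big(|F|+|I||F_u|+|I||F_v|+|I|^2|F_{uv}|\big).$$
By the product rule, the integrand is bounded by a sum of at most $(r+1)^2$ terms, each with second moment at most $(C/\ell)^r$. After enlarging $C$, $E\sup_{I^2}F^2\le(C/\ell)^r$. Summing over cells gives
$$\|E[w_{12}^*D_{12}D_{12}']\|\le k(C/\ell)^r,$$
whatever the dependence between ranks and regressors.

Next, $\|g_i^b\|$ is at most three times the block average of $\|X_{it}\|^2+V_{it}^2$. Hence $E\|D_{12}\|^4\le(CK)^{4r}$. The U-statistic variance bound makes the sampling error $O_p((CK)^{2r}n_1^{-1/2})=o_p(T^{-r/2})$ in Frobenius norm. So w.h.p. the computed value of (A.8) is at most $2kT^{-r/2}$.

*Any such solution gives a cover.* Each cell's image under $\beta$ lies within $\ell^{-1/2}\le\epsilon$ of its midpoint's image. Call two cells far if those midpoint images are more than $5\epsilon$ apart, and let $v$ be the unit direction between them.

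By Lemma B.2, w.h.p. $|v'(g_i^b-\beta_i)|\le\epsilon$ for all $i$, all $b$ and all such $v$. Individuals in far cells then have $|\langle v^{\otimes r},D_{ij}\rangle|\ge\epsilon^r$. Summing over at most $k^2$ pairs of cells, the total weight on far pairs is at most
$$2k^3n_1^2\,(\epsilon^{-2}T^{-1/2})^r\le2k^3n_1^2\,T^{-r/3}\le\epsilon\,n_1^2/(4k^2).$$
The last step uses $k\le2\Lambda\sqrt T$ and $T^{r/3}\ge T^3\Lambda^5$.

Every cell thus contains an individual who puts at most a share $\epsilon$ of its weight on far cells. Lemma B.3 shows that the list is a $14\epsilon$-cover.

**Part (c).** This adapts the iterated projections of Liu and Li (2022). Set $r=\lceil\log K\rceil$, $\ell=\lfloor T/(2r)\rfloor$ and $N=\lceil\epsilon^{-5r}\rceil^2$, which is polynomial in $K$.

For a pair of individuals, write $\Delta=\beta_1-\beta_2$ and $\delta_b=g_1^b-g_2^b$. Ranks are now independent of regressors. Given the two ranks, the $\delta_b$ are therefore i.i.d., with mean $\Delta$ and covariance norm at most $C/\ell$. Their second-moment norm is at most 17.

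*Projections.* Starting from $\Phi_0=1$, define recursively
$$x_j=(\Phi_{j-1}\Delta^{\otimes(j-1)})\otimes\Delta,\qquad\Phi_j=\Pi_j(\Phi_{j-1}\otimes I).$$
The rows of $\Pi_j$ are the top $N$ eigenvectors of an estimate of $\Sigma_j=E[x_jx_j']$, or all its eigenvectors if there are fewer. Each $\Phi_j$ has orthonormal rows. It can be applied to a product tensor recursively in polynomial time.

To estimate $\Sigma_j$, replace the $2j$ copies of $\Delta$ by distinct $\delta_b$, symmetrize, and average over fresh pairs. Each term is unbiased, with mean squared Frobenius norm at most $(N(K+1)17^r)^2$. By Chebyshev's inequality, polynomially many pairs give error at most $\epsilon^{8r}/(2N)$ at all $r$ stages w.h.p.

The vector $x_j$ is $r4^r\Lambda$-Lipschitz in each rank. It is thus within $r4^r\Lambda\epsilon^{5r}\le\epsilon^{4r}$ of the span of its values on an $N$-point grid. Comparing $\Pi_j$ with that span gives $E(\|x_j\|^2-\|\Pi_jx_j\|^2)\le2\epsilon^{8r}$. For $e=(I-\Phi_r'\Phi_r)\Delta^{\otimes r}$, telescoping gives
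$$E\|e\|^2=\sum_{j=1}^rE\big[\|\Delta\|^{2(r-j)}(\|x_j\|^2-\|\Pi_jx_j\|^2)\big]\le2r16^r\epsilon^{8r}.$$

*Weights.* On $n_1=K^3$ fresh individuals, put $w_{ij}=1\{\|\Phi_rD_{ij}\|\le\epsilon^r/2\}$. Form the list as in part (b).

If $\|\Delta\|\le\epsilon^7$, the conditional mean of $\|\Phi_rD_{12}\|^2$ is at most $N(2\epsilon^{14})^r$. So $w_{12}=0$ has conditional probability at most $16(2\epsilon^2)^r$.

If $\|\Delta\|>2\epsilon$, Bernstein's inequality gives $\Delta'\delta_b\ge\epsilon\|\Delta\|$ for all $b\le r$, except with probability $K^{-3}$. Outside that exception,
$$\|\Delta\|^r\|\Phi_rD_{12}\|\ge\epsilon^r\|\Delta\|^r-|\langle e,D_{12}\rangle|,$$
so $w_{12}=1$ forces $|\langle e,D_{12}\rangle|\ge\epsilon^{2r}$. Since $E\langle e,D_{12}\rangle^2\le17^rE\|e\|^2\le\epsilon^{6r}$, this has probability at most $\epsilon^{2r}$.

A pair thus suffers one of these two errors with probability at most $K^{-2}$, and there are $o_p(n_1^2/K)$ erroneous pairs. Divide $[0,1]$ into $k=\lceil\Lambda\epsilon^{-7}\rceil=O(\sqrt K)$ equal cells. W.h.p. each contains at least $n_1/(2k)$ individuals, one of whom belongs to only $o(n_1/k)$ erroneous pairs. Lemma B.3 applies to that individual's weights, for every $u$ in the cell. ∎

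## Appendix B: Additional proofs

**Lemma B.1.** The curve $\gamma$ has unit norm, satisfies $\gamma(u)\perp\gamma(v)$ for $|u-v|\ge6/\Lambda$, and has $\|\int_0^1\gamma\gamma'\,du\|\le6/\Lambda$. The curves (2) satisfy Assumptions 2–3.

*Proof.* Each coordinate is continuously differentiable, and at most three consecutive coordinates are nonzero. Over three angles spaced by $\pi/3$, $\sum\cos^4x=9/8$ and $\sum\sin^22x=3/2$. Thus $\|\gamma\|=1$ and $\|\dot\gamma\|^2=4\pi^2\lambda^2/27$, which gives $\|\dot\beta\|\le\Lambda$.

Each coordinate is supported on an interval of length at most $6/\Lambda$, which gives the orthogonality. Integrating $(x'\gamma(u))^2\le\sum_{j:\gamma_j(u)\ne0}x_j^2$ gives the matrix bound.

For $u<v$, choose $j$ with $\lambda u-j\in[1/4,5/4)$. Then $\gamma_j$ is nonincreasing after $u$, and falls at rate at least $\lambda/4$ until $u+1/(8\lambda)$. Hence $\|\gamma(u)-\gamma(v)\|\ge\min\{\Lambda|u-v|/8,\,1/32\}$. ∎

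**Lemma B.2.** Under Assumptions 1–3, for a fixed unit vector $v$, a fixed $\theta$ with $\|\theta\|\le3$, and $t>0$,
$$P\big(|v'(g_i^b-\beta_i)|>t\big)\le4\Lambda e^{-c\ell\min(t,t^2)},\qquad P\big(|R_i(\theta)-\|\beta_i-\theta\|^2|>t\big)\le4\Lambda e^{-cT\min(t,t^2)}.$$

*Proof.* Each deviation equals $F(U_i)$, where $F(u)$ is obtained by replacing $U_i$ with $u$, including inside $Y_i$. For fixed $u$, both $F(u)$ and $\dot F(u)/\Lambda$ are averages of i.i.d. centered products of sub-Gaussian variables with bounded sub-Gaussian norms. Write $\ell$ for the number of terms in either case.

On any interval $I$,
$$\sup_I|F|\le\operatorname*{avg}_I\big(|F|+|I||\dot F|\big).\tag{B.1}$$
Take $|I|\le1/\Lambda$. Jensen's inequality, Cauchy–Schwarz and Bernstein's bound on moment generating functions give $E\exp(s\sup_I|F|)\le2e^{Cs^2/\ell}$ for $0\le s\le c\ell$. Apply Chernoff's bound and sum over $\lceil\Lambda\rceil$ intervals. ∎

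**Lemma B.3.** Suppose Assumptions 1–3 hold, $\epsilon\in(0,1)$ is fixed, and $\log(n_1K)=o(\ell)$. W.h.p. the following holds for all $u$ and all $w\in[0,1]^{n_1}$ with $\sum_jw_j\ge K^2$. If individuals with $\|\beta_j-\beta(u)\|>7\epsilon$ carry at most a share $\epsilon$ of the weight, then
$$\Big\|\frac{\sum_jw_jg_j^1}{\sum_jw_j}-\beta(u)\Big\|\le14\epsilon.$$

*Proof.* The weighted average of the $\beta_j$ is within $7\epsilon+4\epsilon$ of $\beta(u)$. Put $\xi_j=g_j^1-\beta_j$. For a unit vector $v$, integrating the tail in Lemma B.2 gives
$$E\exp\{(v'\xi_j-\epsilon)_+\}\le1+4\Lambda e^{-c\ell\epsilon^2}\le1+1/n_1.$$
Thus $\sum_j(v'\xi_j-\epsilon)_+\le3K$, except with probability $e^{1-3K}$. W.h.p. this holds throughout a $1/2$-net of the sphere of size at most $5^{K+1}$. Every permitted weighted average of the $\xi_j$ then has norm at most $2(\epsilon+3/K)\le3\epsilon$. ∎

**Lemma B.4.** Suppose Assumptions 1–3 hold, and fix $\rho$ below a small absolute constant. Let $\mathcal C$ be a $\rho$-cover independent of the individuals set aside, with $T\ge C(\rho)\log(K|\mathcal C|)$. Then Steps 2–4 take time polynomial in $K$, $T$ and $|\mathcal C|$. W.h.p. they give $\sup_\tau\|\hat\beta(\tau)-\beta(\tau)\|\le C_0\rho$, where $C_0$ is absolute.

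*Proof.* The time bound is immediate. Lemma B.2 with $t=\rho^2$ and a union bound give $\|\hat\beta_i-\beta_i\|\le2\rho$ for all $i$, w.h.p. Since $n_2/\Lambda^2\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality gives, w.h.p.,
$$\sup_\tau|U_{(\lceil n_2\tau\rceil)}-\tau|\le\rho/(4\Lambda).\tag{B.2}$$

Put $t_i=\Lambda U_i/\rho$. By (B.2), consecutive values are at most $1/2$ apart. If $|t_i-t_j|\le1$, then $i$ and $j$ are joined. If they are joined, then $\|\beta_i-\beta_j\|\le9\rho$, and Assumption 3 gives $|t_i-t_j|\le H:=288$. Hence
$$|t_i-t_j|/H\le\operatorname{dist}(i,j)\le2|t_i-t_j|+1.$$

Let $B=3H^2$, and suppose $t_h\le t_i\le t_j-B$. A shortest path from $h$ to $j$ passes through a vertex $l$ with $t_i-H\le t_l\le t_i$. Therefore
$$\operatorname{dist}(h,i)\le\operatorname{dist}(h,l)+2H+1<\operatorname{dist}(h,l)+3H\le\operatorname{dist}(h,j).\tag{B.3}$$
The mirror statement also holds. Taking $h=1$ shows that $t_o$ is within $B$ of an extreme value, say the minimum.

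Next, $t_j\ge t_i+4HB$ implies $\operatorname{dist}(o,j)>\operatorname{dist}(o,i)$. For $t_i\ge t_o$ this is (B.3). For $t_i<t_o$, we have $\operatorname{dist}(o,i)\le2B+1<\operatorname{dist}(o,j)$.

The individual sorted into position $k$ therefore has $t$ within $4HB$ of the $k$th order statistic. By (B.2), the estimate has error at most $(4HB+3)\rho$, up to reversal of the order. Since $\beta_0(1)-\beta_0(0)\ge1$, Step 3 picks the right direction for small $\rho$. ∎
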